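# Off-Dynamics Imitation via Expert Roll-In and Windowed Importance Weights: The Exact Approximation Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy that behaves well in a source domain can be transferred by learning a second policy that reproduces its state trajectories in the target domain. DARAIL does this with importance-weighted source rollouts. Under a dynamics shift, however, even the best target policy usually imitates imperfectly. We ask by what factor a learner must amplify this unavoidable error, given its number of source episodes, and we determine the factor exactly. Let $H$ be the horizon and $W$ a bound on the transition ratio, and suppose that target transitions do not expand the discriminator distance. Up to lower-order factors, $W^n$ episodes achieve the factor $2H/n-1$, and no learner does better with far fewer than $W^{n+1}$. The optimal method, *Windowed Imitation with Roll-in by the Expert* (WIRE), reweights windows of $n$ steps that begin where the expert stops. The formula extends to every discount factor and expansion rate. For weights bounded on both sides, we find the sharp exponential sample threshold. For total variation in tabular problems, the optimal factor improves to exactly $H/(n+1)$.

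## 1 Introduction

In off-dynamics reinforcement learning, a policy is trained in a source domain and deployed in a target domain with different transition probabilities. DARC [2] trains with a reward that penalizes transitions on which the domains disagree. Guo, Wang, Shi, Xu and Liu [1] observed that the resulting policy can be good in the source and poor in the target. Their method, DARAIL, treats its source trajectories as demonstrations and imitates them from observation. To save target interaction, the imitator is also trained on source rollouts, reweighted by the ratio of the transition kernels.

Two features of that work lead to our question. Its error bound contains an *approximation error*, the distance from the demonstrations to the best target imitation, with coefficient one. Its ablation study compares per-step weights with products over a window of steps and finds that long windows perform poorly. We show that the coefficient and the window length determine each other, which answers the following question:

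> *Given $N$ source episodes and the exact transition ratio, what is the smallest coefficient that any learner can guarantee on the approximation error?*

The intuition is as follows. The best imitator may have to leave the expert's path for a while and then recover. Source rollouts reveal only the first $n\approx\log_W N$ steps of such a detour. On a longer detour, the best imitator pays for at least $n$ steps. A learner who never sees how to recover pays for all $H$.

**Our contributions** are:

- We propose WIRE and prove that it has approximation factor $2H/n-1$ in the undiscounted, nonexpansive case, with a closed form in general (Theorem 4.1).
- We prove a lower bound with the same constant for every horizon, window length, discount factor and expansion rate. It holds for all learners and allows a limited number of target episodes (Theorem 4.2).
- We find the sharp sample exponent for two-sided weight bounds (Theorem 4.3) and the exact factor for total variation (Theorem 4.4).
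- We show that windows rolled in by the learner, as in [1], can select the worst policy even when perfect imitation is possible (Proposition 3.1).

## 2 Backgrounds

**Off-dynamics reinforcement learning.** The two domains share a horizon $H$, finite state sets $\mathcal S_t$ of size at most $S$, a set of $A$ actions and an initial distribution. Their kernels may depend on $t$ and satisfy
$$p_{\rm trg}(s_{t+1}|s_t,a_t)=\rho_t\,p_{\rm src}(s_{t+1}|s_t,a_t),\qquad 0\le\rho_t=\rho_t(s_t,a_t,s_{t+1})\le W .$$
The expert $\pi_E$ is a Markov policy run in the source, such as the output of DARC. The learner knows $\pi_E$, the initial distribution and the functions $\rho_t$, but neither kernel. It collects episodes adaptively, each starting from the initial distribution. Knowing $\rho$ corresponds to having perfect domain classifiers in [1, 2].

**Imitation learning from observation.** Write $x_t=(s_t,s_{t+1})$. Let $\mu_t$ be its law under $\pi_E$ in the source, and let $\nu_t^\zeta$ be its law under a policy $\zeta$ in the target. The learner is given classes $\mathcal D_t$ of $[-1,1]$-valued discriminators, a class $\Pi$ of Markov policies and a discount factor $\gamma\in(0,1]$. Put $|\mathcal D|=\max_t|\mathcal D_t|$ and
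$$d_t(P,Q)=\max_{D\in\mathcal D_t}|\mathbb E_PD-\mathbb E_QD|,\qquad \varepsilon_t(\zeta)=d_t(\nu^\zeta_t,\mu_t),$$
$$L(\zeta)=\sum_{t=1}^H\gamma^{t-1}\varepsilon_t(\zeta),\qquad L^*=\min_{\zeta\in\Pi}L(\zeta).$$
This is the neural network distance used in [1, 3], with the time step visible to the discriminator. If each reward $r_t$ lies in $\mathcal D_t$, then $L(\zeta)$ bounds the gap between the source return of $\pi_E$ and the target return of $\zeta$. In a guarantee $L(\hat\zeta)\le CL^*+\epsilon$, we call $C$ the *approximation factor*.

Let $T_t^\zeta$ map a law of $x_t$ to the law of $x_{t+1}$ after one target step under $\zeta$.

**Assumption 2.1 (Expansion rate).** For some known $\lambda>0$, all $\zeta\in\Pi$, all $t<H$ and all laws $P,Q$,
$$d_{t+1}(PT_t^\zeta,QT_t^\zeta)\le\lambda\,d_t(P,Q).$$

Total variation always satisfies this with $\lambda=1$. So do discriminator classes that are closed, up to additive constants, under one-step conditional expectation in the target.

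We write $[k]_q=1+q+\dots+q^{k-1}$, with $[0]_q=0$.

## 3 Off-Dynamics Imitation via Expert Roll-In and Windowed Importance Weights

Section 3.1 describes the weighting in DARAIL and its drawback. Section 3.2 presents WIRE.

### 3.1 Imitation with Learner Roll-In

DARAIL runs $\zeta$ in the source and weights $x_t$ by $\rho_t$. Its variant in [1, Appendix D.1] multiplies the ratios over a window. Let $\tilde\nu_t^\zeta$ be the source law of $x_t$ under $\zeta$, reweighted by the last $\min\{n,t\}$ ratios. In terms of $d_t$, the imitation objective is
$$\sum_t\gamma^{t-1}d_t(\tilde\nu_t^\zeta,\mu_t).\tag{1}$$
Each window starts from the states that $\zeta$ reaches in the *source*. These need not resemble the expert's states, even if $\zeta$ is perfect in the target.

**Proposition 3.1.** *Let $\gamma=1$ and $n<H/2$, and let $d_t$ be total variation. There is an instance with $W=2$ and $L^*=0$ in which every minimizer of (1) has the largest possible loss, $H/3$.*

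The proof is in Appendix A.

### 3.2 Imitation with Expert Roll-In

The expert is a source policy that the learner can execute, so it can supply the start of each window. For $i<j$, let $\nu^\zeta_{i,j}$ be the law of $x_j$ after $i$ source steps of $\pi_E$ followed by $j-i$ target steps of $\zeta$. Define the window error
$$e_{i,j}(\zeta)=d_j(\nu^\zeta_{i,j},\mu_j).$$

To estimate it, run $\pi_E$ in the source for $i$ steps and then explore in one of two ways:

- If $A^n\le|\Pi|$, play uniform actions and set $\pi^b_{i,j}=A^{-(j-i)}$.
- Otherwise, follow a uniformly drawn member of $\Pi$ and set $\pi^b_{i,j}=|\Pi|^{-1}\sum_{\zeta'\in\Pi}\prod_{t=i+1}^j\zeta'(a_t|s_t)$.

Let $K_n=\min\{|\Pi|,A^n\}$. For $j-i\le n$, the weight
$$\omega^\zeta_{i,j}=\frac{\prod_{t=i+1}^j\rho_t\,\zeta(a_t|s_t)}{\pi^b_{i,j}}\le K_nW^n\tag{2}$$
is the likelihood ratio of the window. Hence $\omega_{i,j}^\zeta D(x_j)$ has mean $\mathbb E_{\nu^\zeta_{i,j}}D$.

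**Algorithm 1 (WIRE).**

1. For $i=0,\dots,H$, collect $m$ source episodes that follow $\pi_E$ for $i$ steps and then explore. Let $\hat{\mathbb E}_i$ denote the average over batch $i$.
2. For $0<j-i\le n$, set
$$\hat e_{i,j}(\zeta)=\max_{D\in\mathcal D_j}\big|\hat{\mathbb E}_i[\omega^\zeta_{i,j}D(x_j)]-\hat{\mathbb E}_H[D(x_j)]\big|.$$
3. Set $U_0(\zeta)=0$ and
$$U_j(\zeta)=\min_{\max\{0,j-n\}\le i<j}\big\{\hat e_{i,j}(\zeta)+\lambda^{j-i}U_i(\zeta)\big\}.$$
4. Output $\hat\zeta\in\arg\min_{\zeta\in\Pi}\sum_j\gamma^{j-1}U_j(\zeta)$.

Step 3 is a shortest-path computation. It splits the first $j$ steps into the windows that give the best bound on $\varepsilon_j$. WIRE uses $(H+1)m$ source episodes and no target episodes.

## 4 Theoretical Analysis of WIRE

Let $q=\gamma\lambda$ and define
$$C_n=\frac{2[H]_q}{[n]_q}-1,\qquad \Gamma=\sum_{j=1}^H\gamma^{j-1}[j]_\lambda .$$
If $q=1$ then $C_n=2H/n-1$, and if $\lambda\le1$ then $\Gamma\le H^2$. The proofs are in Appendices B–E.

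**Theorem 4.1 (Upper bound).** *Let $\Pi$ and the $\mathcal D_t$ be finite, and let Assumption 2.1 hold. Let $1\le n\le H$, $\delta\in(0,1)$, $\ell=\log(4H^2|\Pi||\mathcal D|/\delta)$ and $m\ge K_nW^n\ell$. With probability at least $1-\delta$, WIRE satisfies*
$$L(\hat\zeta)\le\underbrace{C_n\,L^*}_{\text{approximation error}}+\underbrace{10\,\Gamma\sqrt{K_nW^n\ell/m}}_{\text{estimation error}} .$$

**Theorem 4.2 (Lower bound).** *Fix $1\le n<H$, $W>1$, $\lambda>0$, $\gamma\in(0,1]$ and $2\le K\le(A-1)A^n$. There are $K$ instances that satisfy Assumption 2.1 and share $\pi_E,\rho,\Pi$ and $\mathcal D_t$, with*
$$|\Pi|=K,\qquad|\mathcal D|\le K+1,\qquad L^*=\frac{(1-1/W)[n]_q}{4\max\{1,\lambda\}^{H-1}} .$$
*Suppose a learner uses at most $N$ source and $M$ target episodes and outputs any policy, possibly outside $\Pi$. On one of the instances,*
$$\mathbb E\,L(\hat\zeta)\ge\Big[C_n-(C_n-1)\frac{1+M+NW^{-(n+1)}}{K}\Big]L^*.\tag{3}$$

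**Remark (The optimal factor is a staircase).** Fix $H,\gamma,\lambda$ and let $W\to\infty$. Take $M=0$ and $N\approx W^\xi$ with $n<\xi<n+1$, and allow classes of size $W^{o(1)}$. Theorem 4.1 gives $C_nL^*+o(1)$. Theorem 4.2, with $A=K\to\infty$ slowly, gives $(C_n-o(1))L^*$, where $L^*$ stays bounded away from zero. The optimal factor is therefore exactly $C_n$ on this whole range.

To improve on $C_n$ by a fixed amount, a learner needs order $K_{n+1}W^{n+1}$ source episodes, which matches the cost of the next window length. The only alternative is order $K$ target episodes, enough to try a constant fraction of $\Pi$ directly.

Since $C_n\to\infty$ as $\lambda\to\infty$, Assumption 2.1 cannot be dropped.

**Remark (Estimated weights).** Suppose WIRE uses fixed estimates $\hat\rho_t\in[0,W]$ with $\mathbb E_{\rm src}[|\hat\rho_t-\rho_t|\mid s_t,a_t]\le\beta\le1/(2n)$ everywhere. Then Theorem 4.1 holds with the additional term $4\Gamma n\beta$ and the same factor $C_n$.

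### 4.1 Weights Bounded on Both Sides

The experiments in [1] confine the weights to an interval. Suppose the true ratio satisfies $w\le\rho_t\le W$, where $0\le w<1<W$ are fixed. With $0\log0=0$, put
$$u_0=\frac{1-w}{W-w},\qquad u_1=Wu_0,\qquad\kappa=u_1\log W+(1-u_1)\log w .$$

**Theorem 4.3.** *Let $\gamma=\lambda=1$, $H\to\infty$ and $N=\lceil e^{\xi H}\rceil$ for a fixed $\xi>0$. Put*
$$C^*=\max\{1,\;2\kappa/\xi-1\}.$$

1. *Let $C>C^*$ and $|\Pi|,|\mathcal D|\le e^{o(H)}$. With $N$ source episodes, WIRE with truncated weights achieves $L(\hat\zeta)\le CL^*+o(1)$ with probability $1-o(1)$.*
2. *Let $1\le C<C^*$. Every learner with $N$ source and $o(H)$ target episodes has $\mathbb EL(\hat\zeta)\ge CL^*+\Omega(H)$ on some instance with two actions and $|\Pi|,|\mathcal D|\le H+1$.*

A constant factor $C>1$ therefore costs $\exp\{(2\kappa/(C+1)+o(1))H\}$ source episodes.

### 4.2 Unrestricted Discriminators

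The discriminators in Theorem 4.2 are specially constructed. The trade-off persists for total variation, with a different constant.

**Theorem 4.4.** *Let $d_t$ be total variation and let $\Pi$ consist of all Markov policies. For $1\le n<H$, put $C_n^{\rm TV}=[H]_\gamma/[n+1]_\gamma$.*

1. *For $\epsilon,\delta\in(0,1)$, some learner achieves $L(\hat\zeta)\le C_n^{\rm TV}L^*+\epsilon$ with probability at least $1-\delta$. It uses $W^n\,{\rm poly}(S,A,H,1/\epsilon,\log(W/\delta))$ source episodes and then solves one linear program.*
2. *For $n\le H-2$, $W>1$ and $K\ge2$, there are $K$ instances on which (3) holds with $C_n^{\rm TV}$ in place of $C_n$. They have six states and $K+1$ actions, share $\pi_E$ and $\rho$, and satisfy $L^*\ge(1-1/W)[n+1]_\gamma$.*

### 4.3 Comparison with the Analysis of DARAIL

The imitation part of the bound in [1, Section 4] has coefficient one on the approximation error and an estimation error linear in $W$. Its proof equates a target expectation with a source expectation weighted by the single ratio $\rho_t$; see the definition of the distance in [1, Appendix B]. That weight corrects the law of $s_{t+1}$ given $(s_t,a_t)$, but it does not correct the law of $s_t$. Proposition 3.1 gives a case where the two expectations differ.

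If the approximation error is measured in the target, no other use of source rollouts and $\rho$ restores a bound of that form. In Theorem 4.2, take $\gamma=\lambda=1$, $A=3$, $K=4$, $M=0$ and $n=\lceil\log_WN\rceil<H$. Then
$$L^*=(1-1/W)\,n/4,\qquad\mathbb EL(\hat\zeta)\ge(1-1/W)\,H/4 .$$
For fixed $W$ and $N={\rm poly}(H)$, the best loss is $O(\log H)$, while every learner loses $\Omega(H)$. In these instances $L$ equals the return gap for a known reward (Appendix C), so the conclusion also applies to returns. It does not dispute the empirical results of [1].

## 5 Examples

We report no experiments. Table 1 evaluates the formulas at three window lengths.

**Table 1: Optimal approximation factors for $\lambda=1$.**

| Setting | $n=1$ | $n=10$ | $n=50$ |
|---|---|---|---|
| General discriminators, $H=1000$, $\gamma=1$ | 1999 | 199 | 39 |
| Total variation, $H=1000$, $\gamma=1$ | 500 | 90.9 | 19.6 |
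| General discriminators, $H\to\infty$, $\gamma=0.99$ | 199 | 19.9 | 4.06 |

**Symmetric intervals.** For $w=1/W$, we have $\kappa=\frac{W-1}{W+1}\log W$. The interval $[0.01,100]$ gives $\kappa\approx4.51$. The interval $[1/1.1,\,1.1]$ gives $\kappa\approx0.0045$, far below $\log1.1\approx0.095$.

**A simpler objective for long discounted horizons.** Let $q<1$ and $F(\zeta)=\sum_j\gamma^{j-1}e_{\max\{0,j-n\},j}(\zeta)$. This is objective (1) with the expert performing the roll-in. Inequality (4) below gives $|F-L|\le q^nL$ on $\Pi$. A minimizer of $F$ therefore has factor $(1+q^n)/(1-q^n)=\lim_{H\to\infty}C_n$. In this limit, changing only the roll-in of (1) attains the optimal constant.

## 6 Related Work

**Off-dynamics RL.** The setting, the use of a source policy as the expert, and the windowed weights come from [1], which builds on [2]. Imitation under dynamics mismatch is also studied in [4, 5]. Goel, Pei and Wang [6] handle arbitrary shifts by allowing the imitator to stop. To our knowledge, the optimal approximation factor as a function of the source budget has not been studied.

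**Imitation learning.** Compounding of one-step errors goes back to Ross and Bagnell [7]. Sun et al. [8] use per-step discriminator distances with a related closure condition. Starting the learner from expert states is the idea behind [9], and Espinosa-Dice et al. [10] study it under misspecification. Short branched rollouts also appear in model-based RL [11].

The closest trade-off is due to Rohatgi et al. [12], for trajectory-level Hellinger distance. They prove that next-token objectives incur a factor $\Omega(H)$. For binary autoregressive linear models and constant $k$, they achieve $\lceil H/k\rceil$ in polynomial time. A constant factor is statistically attainable in their setting. Here the obstruction is statistical, applies to every learner, and is matched with the exact constant.

**Multi-step estimation.** Amortila, Jiang and Szepesvári [13] determine optimal approximation factors for linear value estimation with infinite data. Hu and Wager [14] show that windowed importance weights attain the minimax rate for policy evaluation in mixing POMDPs. Their truncation error is controlled by mixing. Ours is charged to the best imitator's loss, so mixing is not needed. The argument for the simpler objective in Section 5 is the standard one for Bellman residuals [15].

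We also use truncated importance sampling [16], the principle that Kullback–Leibler divergence sets its sample size [17], combination locks [18], pessimistic termination at unknown states [19] and reward-free exploration [20].

## 7 Conclusion

We determined how much the unavoidable imitation error is amplified when target behavior is learned from source rollouts. In the undiscounted, nonexpansive case, about $W^n$ episodes give the factor $2H/n-1$ for general discriminators and $H/(n+1)$ for total variation. Neither constant can be improved. The per-step and full-trajectory weights are thus the two ends of one optimal family, provided that the expert performs the roll-in.

## Appendix A: Analysis of Learner Roll-In

*Proof of Proposition 3.1.* From a fixed initial state, the first action produces $s_2\in\{0,1\}$. The state never changes afterwards. In the source, $s_2=1$ has probability $1/3$ under action $0$ and $2/3$ under action $1$. The target swaps these probabilities, so $W=2$. The expert plays $0$, and $\Pi$ contains all Markov policies.

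Let $\zeta$ play $1$ at the first step with probability $y$. Then $L(\zeta)=H(1-y)/3$, so $L^*=0$. The window ending at $t$ contains the first step exactly when $t\le n$. Hence (1) equals
$$\frac{n(1-y)+(H-n)y}{3}.$$
For $n<H/2$, this is minimized only at $y=0$. ∎

## Appendix B: Theoretical Analysis of WIRE

**Lemma B.1.** *Let $\zeta\in\Pi$, and suppose $|\hat e_{i,j}(\zeta)-e_{i,j}(\zeta)|\le\eta$ whenever $0<j-i\le n$. Then*
$$L(\zeta)-\Gamma\eta\le\sum_j\gamma^{j-1}U_j(\zeta)\le C_nL(\zeta)+\Gamma\eta .$$

*Proof.* Drop $\zeta$ from the notation and set $\varepsilon_0=0$. For $i\ge1$, the laws $\nu_{i,j}$ and $\nu_j$ arise from $\mu_i$ and $\nu_i$ by the same $j-i$ target steps. For $i=0$ they coincide. Assumption 2.1 and the triangle inequality give
$$|e_{i,j}-\varepsilon_j|\le\lambda^{j-i}\varepsilon_i.\tag{4}$$

Put $y_i=\lambda^{-i}\varepsilon_i$, $c_0=0$ and $c_j=\min_{\max\{0,j-n\}\le i<j}(c_i+y_i)$. We claim that
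$$\varepsilon_j-\eta[j]_\lambda\le U_j\le\varepsilon_j+2\lambda^jc_j+\eta[j]_\lambda.\tag{5}$$
This holds for $j=0$. Assume it for all $i<j$, and note that $1+\lambda^{j-i}[i]_\lambda\le[j]_\lambda$. By (4), each term in the minimum defining $U_j$ satisfies
$$\varepsilon_j-\eta[j]_\lambda\le\hat e_{i,j}+\lambda^{j-i}U_i\le\varepsilon_j+2\lambda^j(c_i+y_i)+\eta[j]_\lambda .$$
Minimizing over $i$ proves (5).

It remains to charge the $c_j$ to $L$. The sequence $c_j$ is nondecreasing. Indeed, each term in the minimum for $c_{j+1}$ either appears in the minimum for $c_j$ or equals $c_j+y_j$. Also $c_j=0$ for $j\le n$. So $z_k=c_k-c_{k-1}$ is nonnegative and vanishes for $k\le n$. For $1\le i<H$, the definition of $c$ gives
$$\sum_{k=i+1}^{\min\{i+n,H\}}z_k=c_{\min\{i+n,H\}}-c_i\le y_i.\tag{6}$$

Let $R=q^n[H-n]_q/[n]_q$, so that $C_n=1+2R$. For $k>n$,
$$\sum_{j=k}^Hq^j\le q^k[H-n]_q=R\sum_{i=k-n}^{k-1}q^i .$$
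Multiply by $z_k$, sum over $k$, exchange the sums and apply (6):
$$\sum_jq^jc_j=\sum_{k>n}z_k\sum_{j=k}^Hq^j\le R\sum_{i=1}^{H-1}q^iy_i\le R\gamma L .$$
Thus $\sum_j\gamma^{j-1}\lambda^jc_j\le RL$. Summing (5) with weights $\gamma^{j-1}$ proves the lemma. ∎

**Lemma B.2.** *Suppose WIRE replaces each weight $\omega$ by a fixed function $\tilde\omega\in[0,B]$ of the episode, where $B\ge1$ and $\mathbb E|\tilde\omega-\omega|\le\bar\beta\le1$. If $m\ge B\ell$, then with probability at least $1-\delta$,*
$$L(\hat\zeta)\le C_nL^*+2\Gamma\big(\bar\beta+5\sqrt{B\ell/m}\big).$$

*Proof.* Fix $i,j,\zeta,D$. The variable $\tilde\omega D(x_j)$ has absolute value at most $B$ and second moment at most $B\,\mathbb E\tilde\omega\le2B$. Its mean is within $\bar\beta$ of $\mathbb E_{\nu_{i,j}^\zeta}D$. By Bernstein's inequality, its batch average is within $2\sqrt{B\ell/m}+4B\ell/(3m)$ of its mean, except with probability $2e^{-\ell}$.

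By Hoeffding's inequality, $\hat{\mathbb E}_HD(x_j)$ is within $\sqrt{2\ell/m}$ of $\mathbb E_{\mu_j}D$, except with the same probability.

There are at most $2H^2|\Pi||\mathcal D|$ such events. With probability at least $1-\delta$, Lemma B.1 therefore applies to all $\zeta\in\Pi$ with $\eta=\bar\beta+5\sqrt{B\ell/m}$. Apply its lower bound to $\hat\zeta$ and its upper bound to a minimizer of $L$. ∎

*Proof of Theorem 4.1.* By (2), Lemma B.2 applies with $B=K_nW^n$ and $\bar\beta=0$. ∎

For the remark on estimated weights, replace $\rho_t$ by $\hat\rho_t$ one factor at a time. In the source, $\rho_t$ has conditional mean $1$ and $\hat\rho_t$ has conditional mean at most $1+\beta$. Hence
$$\mathbb E|\tilde\omega-\omega|\le\beta\sum_{k=0}^{n-1}(1+\beta)^k\le2n\beta,$$
and Lemma B.2 applies with $\bar\beta=2n\beta$.

## Appendix C: The Lower Bound

**Lemma C.1.** *Consider $K$ instances indexed by $\theta$, together with a null instance. Assume the following.*

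- *All of them give the learner the same prior information.*
- *They can be coupled so that an episode proceeds identically in instance $\theta$ and in the null instance unless it "tests $\theta$".*
- *Each episode tests at most one index. Given the past, a source episode tests some index with probability at most $\alpha$.*

*Let $v_\theta(\zeta)\ge0$ satisfy $\sum_\theta v_\theta(\zeta)\le1$ for every policy $\zeta$. Then any learner with at most $N$ source and $M$ target episodes has $\mathbb E_\theta v_\theta(\hat\zeta)\le(1+M+N\alpha)/K$ for some $\theta$.*

*Proof.* Under the coupling, the two runs agree until $\theta$ is tested. Therefore
$$\mathbb E_\theta v_\theta(\hat\zeta)\le\mathbb E_{\rm null}v_\theta(\hat\zeta)+\Pr\nolimits_{\rm null}(\theta\text{ is tested}).$$
Summed over $\theta$, the right side is at most $1+M+N\alpha$. ∎

The next construction serves both Theorem 4.2 and Theorem 4.3.

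**Lemma C.2.** *Fix $n,H,\lambda,\gamma,A,K$ as in Theorem 4.2. Let $0<u_0<u_1\le1$ and $\Delta=u_1-u_0$. Let $G\subseteq\{0,1\}^{n+1}$ have probability $\alpha$ under independent Bernoulli$(u_0)$ coins and probability $g>0$ under independent Bernoulli$(u_1)$ coins. Put*
$$\sigma=\frac{g\Delta}{4\max\{1,\lambda\}^{H-1}} .$$
*Then the conclusion of Theorem 4.2 holds with $L^*=\sigma[n]_q$ and with $\alpha$ in place of $W^{-(n+1)}$. The ratios take only the values $u_1/u_0$, $(1-u_1)/(1-u_0)$ and $1$.*

*Proof.* **Dynamics.** Choose a set $\Theta$ of $K$ action sequences of length $n+1$, none beginning with action $0$. The expert always plays $0$. For each $\theta\in\Theta$, the class $\Pi$ contains the policy that plays $\theta$ and then $0$.

At each step $t\le n+1$, an independent coin $b_t$ is tossed. It has mean $u_0$ in the source and $u_1$ in the target. The state $s_{t+1}$ records $(b_{1:t},a_{1:t})$. In instance $\theta$, the state $s_{n+2}$ also records the bit
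$$Z=\mathbf 1\{b_{1:n+1}\in G,\ a_{1:n+1}=\theta\}.$$
The state is then frozen. For $t\le n+1$, take $\rho_t$ to be the likelihood ratio of $b_t$, and afterwards take $\rho_t=1$. These functions do not depend on $\theta$.

**Discriminators.** For $t\le n$, let $\phi_t=\Pr_{\rm trg}(G\mid b_{1:t})/g$. For $\theta'\in\Theta$, define the following functions of $s_{t+1}$:
$$f_t^\emptyset=\frac{1-b_1}{\Delta},\qquad f_t^{\theta'}=f_t^\emptyset+2\phi_t\mathbf 1\{a_{1:t}=\theta'_{1:t}\}.$$
Let $\mathcal D_t$ consist of these functions multiplied by $\sigma\lambda^{t-1}$. For $t>n$, let $\mathcal D_t=\{\sigma\lambda^{t-1}f\}$, where
$$f=\frac{2Z}{g}+\frac{2-b_1-b_{n+1}}{\Delta}.$$
Every discriminator is bounded by $(g\Delta/4)(2/g+2/\Delta)\le1$.

**Expansion rate.** Fix a policy in $\Pi$, and take one-step conditional expectations in the target, where $\phi_t$ is a martingale.

- For $t<n$, the function $f_{t+1}^\emptyset$ becomes $f_t^\emptyset$. The function $f_{t+1}^{\theta'}$ becomes $f_t^{\theta'}$ if the policy plays $\theta'_{t+1}$, and $f_t^\emptyset$ otherwise.
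- For $t=n$, the function $f$ becomes $f_n^\theta$ or $f_n^\emptyset$, plus the constant $(1-u_1)/\Delta$.
- For $t>n$, the function $f$ is unchanged.

Each member of $\mathcal D_{t+1}$ thus becomes $\lambda$ times a member of $\mathcal D_t$, plus a constant. This proves Assumption 2.1.

**Loss.** Let $\zeta$ be any policy, possibly history dependent, and put
$$v_\theta(\zeta)=\Pr\nolimits^\zeta_{\rm trg}(a_{1:n+1}=\theta\mid b_{1:n+1}\in G).$$
The law of these coins and actions is the same in every instance, and $\sum_\theta v_\theta(\zeta)\le1$.

Under the expert, $Z$ and all the action indicators vanish. The expert's source mean minus the target mean of $\zeta$ is therefore:

- $1$ for $f_t^\emptyset$;
- $1-2\mathbb E^\zeta_{\rm trg}[\phi_t\mathbf 1\{a_{1:t}=\theta'_{1:t}\}]\in[-1,1]$ for $f_t^{\theta'}$;
- $2-2v_\theta(\zeta)$ for $f$.

So $\varepsilon_t=\sigma\lambda^{t-1}$ for $t\le n$, and $\varepsilon_t=2\sigma\lambda^{t-1}(1-v_\theta(\zeta))$ for $t>n$. The policy that plays $\theta$ has $v_\theta=1$. Hence $L^*=\sigma[n]_q$ and
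$$L(\zeta)=\big[C_n-(C_n-1)v_\theta(\zeta)\big]L^*.\tag{7}$$

**Information.** In the null instance, set $Z=0$ always. An episode tests $\theta$ if $b_{1:n+1}\in G$ and $a_{1:n+1}=\theta$. Couple the instances through the coins and the learner's randomness. Lemma C.1 and (7) give the claim. ∎

*Proof of Theorem 4.2.* Take $u_0=1/W$, $u_1=1$ and $G=\{(1,\dots,1)\}$. Then $g=1$ and $\alpha=W^{-(n+1)}$. ∎

For the claim about returns in Section 4.3, let $r_t=\sigma\lambda^{t-1}f_t^\emptyset$ for $t\le n$ and $r_t=\sigma\lambda^{t-1}f$ afterwards. This reward does not depend on $\theta$. By the computation above, the expert's source return minus the target return of $\zeta$ equals $L(\zeta)$.

## Appendix D: Weights Bounded on Both Sides

*Proof of Theorem 4.3.* We have $u_1/u_0=W$ and $(1-u_1)/(1-u_0)=w$. Hence $\kappa={\rm kl}(u_1,u_0)$, the binary Kullback–Leibler divergence.

**Part 1.** Let $n=\lceil2H/(C+1)\rceil$, so that $n\le H$ and $C_n\le C$. Choose $\kappa'>\kappa$ with $2\kappa'/(C+1)<\xi$. Use the weights
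$$\tilde\omega=\omega\,\mathbf 1\Big\{\prod_{t=i+1}^j\rho_t\le e^{\kappa'n}\Big\}\le B:=|\Pi|e^{\kappa'n}.$$
By change of measure, $\mathbb E|\tilde\omega-\omega|$ is the probability that the product exceeds $e^{\kappa'n}$ when the window is run in the target under $\zeta$.

In the source, $\rho_t$ lies in $[w,W]$ and has conditional mean one. For $h>0$, convexity gives
$$\mathbb E_{\rm trg}[\rho_t^h\mid s_t,a_t]=\mathbb E_{\rm src}[\rho_t^{1+h}\mid s_t,a_t]\le u_0W^{1+h}+(1-u_0)w^{1+h}=:e^{\psi(h)} .$$
Here $\psi\ge0$, $\psi(0)=0$ and $\psi'(0)=\kappa$. Fix $h>0$ with $\psi(h)<h\kappa'$. Markov's inequality gives
$$\mathbb E|\tilde\omega-\omega|\le e^{-n(h\kappa'-\psi(h))}=:\bar\beta .$$

Apply Lemma B.2 with $m=\lfloor N/(H+1)\rfloor$ and $\delta=1/H$. Both $\bar\beta$ and $B\ell/m$ are exponentially small in $H$, while $\Gamma\le H^2$. This proves Part 1.

**Part 2.** Since $1\le C<C^*$, we can choose $c$ with $\xi/\kappa<c<2/(C+1)\le1$. Next choose $u\in(u_0,u_1)$ with $c\,{\rm kl}(u,u_0)>\xi$. For large $H$, apply Lemma C.2 with
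$$n=\lfloor cH\rfloor,\qquad A=2,\qquad K=H,\qquad G=\Big\{b:\sum_tb_t\ge u(n+1)\Big\}.$$
The law of large numbers gives $g\to1$. Chernoff's bound gives $N\alpha\le Ne^{-(n+1){\rm kl}(u,u_0)}\to0$. Hence
$$\mathbb EL(\hat\zeta)\ge(2/c-1-o(1))L^*.$$
Finally, $2/c-1>C$ and $L^*=g\Delta n/4=\Theta(H)$. ∎

## Appendix E: Total Variation

### E.1 Proof of Theorem 4.4, Part 1

Put $\tau=\epsilon/(6H^3S^2)$ and $\iota=\tau^2W^{-(n-1)}$. For $t\le H$, call $(t,s)$ *significant* if some policy reaches $s_t=s$ in the source with probability at least $\iota$.

We use the following result of Jin et al. [20, Theorem 3.3]. With $O(S^3AH^5\iota^{-1}\log^3(SAH/(\delta\iota)))$ episodes, their procedure finds a mixture of policies. With probability at least $1-\delta/4$, this mixture visits $(t,s,a)$ with probability at least $\iota/(2SAH)$ for every significant $(t,s)$ and every action $a$.

**Estimation.** Let $m_0=\Theta(WS^2\tau^{-2}\log(2SAH/\delta))$, and run the mixture $\Theta(SAHm_0/\iota)$ times. Call $(t,s)$ *known* if every action was tried there at least $m_0$ times. By Chernoff's bound, all significant states are known, except with probability $\delta/4$.

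At each known state and for each action, take the empirical law of the first $m_0$ successors and multiply it by $\rho_t$. Each coordinate is an average of variables in $[0,W]$ with variance at most $W$, whose mean is the target probability. By Bernstein's inequality, all these vectors have $\ell_1$ error at most $\tau/2$, except with probability $\delta/4$. Replace each by a nearest probability vector in $\ell_1$, which has error at most $\tau$.

Finally, run the expert $O(S^4\tau^{-2}\log(2SH/\delta))$ times. This estimates every $\mu_t$ within $\tau$ in $\ell_1$, except with probability $\delta/4$. The total number of episodes is as claimed. We condition on all these events.

**Objective.** Let $T$ be the first time $t\le H$ at which $(t,s_t)$ is unknown, with $T=\infty$ if there is none. Define
$$\bar\nu_t^\zeta(x)=\Pr\nolimits_{\rm trg}^\zeta(x_t=x,\ T>t),\qquad\bar L(\zeta)=\sum_t\gamma^{t-1}\sum_x\big(\mu_t(x)-\bar\nu^\zeta_t(x)\big)_+ .$$
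Since $\bar\nu_t^\zeta\le\nu_t^\zeta$, we have $\bar L\ge L$.

Only transitions from known states enter $\bar\nu_t^\zeta$, so its plug-in estimate has $\ell_1$ error at most $t\tau$. The plug-in estimate of $\bar L$ is therefore uniformly accurate to $2H^2\tau$. It is convex and piecewise linear in the occupancy measures of the estimated process stopped at $T$. A linear program thus finds a Markov minimizer $\hat\zeta$, and
$$L(\hat\zeta)\le\min_\zeta\bar L(\zeta)+4H^2\tau.\tag{8}$$

**Reaching an unknown state takes a long detour.** Fix a Markov policy $\zeta$, run it in the target, and let $z_k=\Pr(T=k)$. Call $x_i$ *heavy* if $\mu_i(x_i)\ge\tau$, and *light* otherwise. The light pairs have total $\mu_i$-mass at most $S^2\tau$.

Every source policy is at an unknown state at time $k$ with probability at most $S\iota$. Change of measure gives
$$z_k\le W^{k-1}S\iota\le S\tau\qquad(k\le n).\tag{9}$$
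We also claim that
$$\Pr(T=k,\ x_i\text{ heavy})\le S\tau\qquad(k>n,\ k-n\le i\le k).\tag{10}$$

For $i=k$ the probability is zero, because the first state of a heavy pair is significant. For $i<k$, let $s$ be the second state of a heavy pair $x_i$. The expert reaches $s_{i+1}=s$ with probability at least $\tau$. Consider the source policy that follows the expert for $i$ steps and then $\zeta$. It shows that, from $s_{i+1}=s$, the source probability under $\zeta$ that $s_k$ is unknown is at most $S\iota/\tau$. At most $n-1$ transitions separate $s_{i+1}$ from $s_k$. The target probability is therefore at most $W^{n-1}S\iota/\tau=S\tau$, which proves (10).

We have $\varepsilon_i\ge\Pr(x_i\text{ light})-S^2\tau$, and the events $\{T=k\}$ are disjoint. So (10) gives
$$\sum_{k>n,\ i\le k\le i+n}z_k\le\varepsilon_i+2HS^2\tau.\tag{11}$$

**Charging the detours.** Split the pairs at step $j$ into light and heavy ones. A heavy $x_j$ excludes $T=j$, so (9) gives
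$$\sum_x(\mu_j-\bar\nu_j^\zeta)_+(x)\le S^2\tau+\varepsilon_j+\Pr(T\le j,\ x_j\text{ heavy})\le\varepsilon_j+\sum_{n<k<j}z_k+2HS^2\tau.\tag{12}$$
For $n<k\le H$,
$$\sum_{j=k+1}^H\gamma^{j-1}\le\gamma^k[H-n-1]_\gamma=(C_n^{\rm TV}-1)\sum_{i=k-n}^k\gamma^{i-1}.$$
Sum (12) with weights $\gamma^{j-1}$, apply this inequality, and then apply (11). The result is
$$\bar L(\zeta)\le C_n^{\rm TV}\big(L(\zeta)+2H^2S^2\tau\big).$$
Since $C_n^{\rm TV}\le H$, inequality (8) yields $L(\hat\zeta)\le C_n^{\rm TV}L^*+6H^3S^2\tau=C_n^{\rm TV}L^*+\epsilon$. ∎

### E.2 Proof of Theorem 4.4, Part 2

Let $\alpha=W^{-(n+1)}$. A state consists of a label in $\{\text{away},\text{good},\text{bad}\}$ and a sign. Episodes start away, with a uniform sign. Good and bad states are absorbing, as are all states after step $n+1$. The actions are $0,\dots,K$, and the expert always plays $0$.

In instance $\theta\in\{1,\dots,K\}$, the transitions from an away state at steps $t\le n+1$ are as follows.

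- **Target.** The sign is preserved. For $t\le n$, the label stays away. At step $n+1$, it becomes good with probability $(1-\alpha)\mathbf 1\{a_{n+1}=\theta\}$, and bad otherwise.
- **Source.** With probability $1/W$, the target transition is used. Otherwise the label becomes good and the sign flips.

At these steps, $\rho_t=W\,\mathbf 1\{\text{the sign is preserved}\}$ from away states. Elsewhere $\rho_t=1$. These functions do not depend on $\theta$.

Let $v_\theta(\zeta)=\Pr^\zeta_{\rm trg}(a_{n+1}=\theta)$. We compare $\nu_t^\zeta$ with $\mu_t$ in three ranges.

- For $t\le n$, they overlap only on away-to-away pairs, with common mass $W^{-t}$.
- For $t=n+1$, they overlap only on away-to-bad pairs, with common mass $\alpha$.
- For $t>n+1$, each sign has probability $1/2$ under both laws. Given the sign, the expert is at a good state with probability $1-\alpha$, and $\zeta$ is with at most that probability. Averaging over the sign gives $\varepsilon_t=(1-\alpha)(1-v_\theta(\zeta))$.

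Hence $L^*=\sum_{t\le n+1}\gamma^{t-1}(1-W^{-t})$, which lies between $(1-1/W)[n+1]_\gamma$ and $(1-\alpha)[n+1]_\gamma$. It follows that
$$L(\zeta)=L^*+(1-\alpha)(1-v_\theta(\zeta))\big([H]_\gamma-[n+1]_\gamma\big)\ge\big[C_n^{\rm TV}-(C_n^{\rm TV}-1)v_\theta(\zeta)\big]L^*.$$

In the null instance, every action leads to a bad state at step $n+1$ in the target. An episode tests $\theta$ if it uses the target transition from an away state at each of its first $n+1$ steps and has $a_{n+1}=\theta$. A source episode tests some index with probability at most $\alpha$. Lemma C.1 completes the proof. ∎

## Appendix F: Limitations

The factors are worst-case values, and the polynomial terms in the sample bounds are not optimized. Theorem 4.1 assumes finite classes and exact optimization over them. Kernels and discriminators may depend on time, and episodes cannot be reset to intermediate states. We analyze the imitation stage for an arbitrary given source expert. We do not analyze the quality of the DARC expert, the logistic training loss or the reward augmented estimator of [1].
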